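\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\poly{{\rm poly}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Randomized partition trees for nearest neighbor search \\ under tree edit distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tree edit distance is the standard way to compare ordered labeled trees. We show that it admits sublinear-time nearest neighbor search with a logarithmic approximation factor. Given $n$ ordered trees of at most $m$ nodes and any fixed $\epsilon > 0$, we build an index of size $O(n^{1+\epsilon})$ that answers a query of at most $m$ nodes in time $n^\epsilon\, \poly(m, \log n)$ and, with probability $0.9$, returns an $O(\epsilon^{-1}\log m)$-approximate nearest neighbor. The edit costs may be unit costs, or any metric on an alphabet of size $\poly(m)$. We also analyze two randomized partition trees of linear size, and bound the probability that they miss the exact nearest neighbor in terms of the potential function that Dasgupta and Sinha introduced for Euclidean data. In place of a random projection, each split uses a small dictionary of tree fragments that is learned from the data.
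\end{abstract}

\section{Introduction}

Parsed sentences, computer programs, XML documents and RNA secondary structures are all ordered trees with labeled nodes. The usual distance between two such trees is the {\it tree edit distance}: the least cost of turning one into the other by inserting, deleting and relabeling nodes \citep{T79,ZS89}. We are interested in storing a set $S$ of $n$ trees, each with at most $m$ nodes, so that the nearest neighbor (NN) of a query can be found quickly. The goals are a size close to linear in $n$ and a query time that is a small power of $n$, both with polynomial dependence on $m$. When the exact answer is out of reach we ask for a {\it $c$-approximate} one, which may be up to $c$ times further away.

Strings are a special case, and a good deal is known about them. \citet{OR07} embedded string edit distance into $\ell_1$ with distortion $2^{O(\sqrt{\log m \log\log m})}$, which yields NN search with a comparable approximation factor. A recent preprint shows that the exponent in this distortion has the right order \citep{O26}. By letting the representation depend on the data, \citet{AN25} brought the approximation factor for strings down to $\poly(\log m)$.

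Trees have been harder. A tree can be written out as a string, but the resulting approximation factor is proportional to its height \citep{A06}; a more careful encoding achieves $O(m^{3/4})$ when degrees are bounded \citep{AFT10}. Filters that count small subtrees bound the distance from one side only \citep{YKT05}. There is an $\ell_1$ embedding of polylogarithmic distortion if whole subtrees may be moved at unit cost \citep{GK05}, but that is a different metric. And although the distance between two given trees can now be approximated in near-linear time \citep{HKNS26}, a fast comparison does not by itself avoid a scan of $S$. We know of no earlier data structure for tree edit distance that combines polynomial size, sublinear query time and a polylogarithmic approximation factor. In this paper we obtain the factor $O(\log m)$.

Our starting point is the work of \citet{DS13} on randomized partition trees in Euclidean space. They bound the chance of missing the exact nearest neighbor using the potential
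$$ \Phi_k \ = \ \frac{1}{k} \sum_{i=2}^k \frac{d(q,x_{(1)})}{d(q,x_{(i)})}, $$
in which $x_{(i)}$ is the $i$th closest data point to the query $q$. This makes sense in any metric space, although their splits, which are random projections, do not. One of their structures, the {\it virtual spill tree}, also shows the value of treating data and queries differently: a data point follows one path, while a query follows several. That freedom is just what tree edit distance calls for. It is easy to cut a tree into balanced pieces, but hard to make similar trees get cut in similar ways. We will cut only the data, and let the query try every way of being cut.

\subsection{Two partition trees for edit distance}

To keep the two kinds of tree apart, we refer to data and queries as {\it objects} or {\it points}.

Each cell of our partition trees has a {\it dictionary} of fragments, built in $O(\log m)$ levels. The {\it candidates} at the bottom level are single nodes. At each level a few candidates are kept as {\it codewords}, and the candidates of the next level are all the ways of joining two codewords. An object {\it likes} a candidate if some portion of the object is closer to it than to every codeword of that level. We choose the codewords so that no candidate is liked by many objects. The cell then gets one child for each candidate, and one extra child for objects that are unusually close to a codeword.

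The amount by which a candidate beats the codewords is its {\it gain}. The main observation (Theorem~\ref{thm:dictionary}) is that the gains of an object add up to at least half the radius of a fairly large neighborhood around it. On the other hand, edits of total cost $r$ can disturb the gains by only $O(r)$ per level. So when $r \log m$ is small compared to this radius, the query shares most of the gains of its nearest neighbor.

We exploit this in two ways.
\begin{center}
\begin{tabular}{c|cc}
 & Routing data & Routing queries \\ \hline
Virtual spill tree & One child, chosen using a random piece & A short list of children \\
Hash tree & One child, chosen by correlated sampling & The same rule
\end{tabular}
\end{center}
The hash tree cannot rely on any particular way of cutting an object. It optimizes over all of them, fractionally, with a logarithmic loss that makes the outcome stable. Its splits form a data-dependent locality-sensitive hash for tree edit distance.

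\subsection{Guarantees}

Suppose that queries have at most $m$ nodes, and that edit costs are either unit costs or a metric on an alphabet of size $\poly(m)$. Fix $0 < \epsilon < 1$ and an integer $2 \leq k \leq n$ that governs the leaf size. Sizes below do not count the data itself.
\begin{itemize}
\item A forest of hash trees, of size $O(n^{1+\epsilon})$, returns an $O(\epsilon^{-1} \log m)$-approximate NN with probability $0.9$, in time $n^\epsilon\, \poly(m, \log n)$. The degree of the polynomial does not depend on $\epsilon$ (Theorem~\ref{thm:forest}).
\item One virtual spill tree has size $O(n)$ and expected query time $k n^\epsilon m^{O(1/\epsilon)}$. It misses the exact NN with probability $O(\epsilon^{-2} \log m) \cdot \Phi_k$. Whatever the value of $\Phi_k$, its answer is $O(\epsilon^{-2} \log m)$-approximate with probability $0.9$ (Theorem~\ref{thm:spill}).
\item One hash tree has size $O(n)$ and query time $k\, \poly(m, \log n)$. It misses the exact NN with probability at most $1/n + O(\log m) \sum_i \sqrt{\Phi_{2^i k}}$ (Theorem~\ref{thm:hash}).
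\end{itemize}
These hold for every data set and every query that is chosen independently of the random bits of the structure. There is no dependence on the ratio between the largest and smallest edit costs. We prove the results for a wider class of objects, sequences with possibly crossing arcs, provided the data come with decompositions of bounded width.

The polynomials in $m$ have high degree, so the structures are not practical as they stand. We do not treat unordered trees, and we do not claim that the factor $\log m$ is optimal.

\section{Cutting up the edit distance}

\subsection{Diagrams and fragments}

Let $\Sigma$ be an alphabet of $\sigma$ labels, and let $\gamma$ be a metric on $\Sigma \cup \{\bot\}$. A {\it diagram} is a sequence of positions $1, \ldots, t$ that is partitioned into {\it items}. Each item has a label and consists of one position or two.

An {\it alignment} of two diagrams pairs some items of the first, one-to-one, with items of the second that have the same number of positions. The induced pairing of positions (first with first, second with second) must be increasing. A pair with labels $a,b$ costs $\gamma(a,b)$, and an unpaired item with label $a$, in either diagram, costs $\gamma(a,\bot)$. The distance $d$ is the least total cost of an alignment.

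An ordered forest becomes a diagram when it is written with parentheses: each node is the item formed by its two parentheses. Alignments are then exactly the partial maps between nodes that preserve ancestry and left-to-right order. Thus $d$ is the tree edit distance \citep{T79,ZS89}.

Portions of a diagram need not be contiguous. For a constant $\kappa$, to be fixed shortly, a {\it fragment} is a diagram whose positions are divided into $\kappa$ consecutive {\it segments}, some of which may be empty. An alignment of fragments may only pair positions whose segments have the same number. We regard a diagram as a fragment with everything in the first segment.

Two fragments $f,g$ are joined by a {\it pattern} $\tau$. The pattern interleaves their $2\kappa$ segments, keeping the order within each fragment, and divides the resulting list into $\kappa$ consecutive, possibly empty, groups. Concatenating each group gives a fragment $\tau(f,g)$. There are at most $2^{5\kappa}$ patterns.

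\begin{lemma}
The function $d$ is a metric on fragments, and for any pattern $\tau$,
$$ d(\tau(f,g), \tau(f',g')) \ \leq \ d(f,f') + d(g,g') .$$
\label{lemma:join}
\end{lemma}
\begin{proof}
Symmetry and positivity are clear. The composition of two alignments is an alignment, and by the triangle inequality for $\gamma$, applied item by item, it costs no more than the two together. Finally, the union of an alignment of $f,f'$ and an alignment of $g,g'$ is an alignment of the joined fragments, since corresponding segments appear in the same order on both sides.
\end{proof}

\subsection{Pieces of a data point}

A {\it parse} of a diagram repeatedly splits its set of items in two, until only singletons remain. It has {\it width} at most $\omega$ if each set that arises occupies at most $\omega$ maximal runs of consecutive positions. Decompositions of this kind have been used to align RNA structures with pseudoknots \citep{MWB10}. Every ordered forest has a parse of width at most 2: separate the first tree from the others, or, if there is only one tree, separate the root from the rest.

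From now on, $S$ consists of $n$ distinct nonempty diagrams, each given with a parse of width at most a constant $\omega$. Data and queries have at most $m \geq 2$ items; queries need no parse. We set $\kappa = 2\omega$. Hidden constants and degrees may depend on $\omega$, and $O_\epsilon(\cdot)$ also hides a factor depending on $\epsilon$. A real number occupies one word, and operations on reals take unit time.

A standard rebalancing (Lemma~\ref{lemma:balance} in the appendix) gives each data point a parse of width at most $\kappa$ whose sets have heights between $0$ and $L-1$, where $3 \leq L = O(\log m)$. We call these sets its {\it pieces}. A piece is a fragment: its segments are its runs, followed by empty segments as needed. Pieces of height 0 are single items, every other piece is obtained by joining its two children, and pieces of equal height are disjoint.

\subsection{What happens to a piece under editing?}

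A {\it window} of a diagram $z$ with $t$ positions is a tuple $u$ of intervals $(a_1,b_1], \ldots, (a_\kappa,b_\kappa]$, with integer endpoints $0 \leq a_1 \leq b_1 \leq \cdots \leq a_\kappa \leq b_\kappa \leq t$. The items whose positions all lie in these intervals form a fragment $z[u]$, with one segment for each interval. A diagram has at most $Q = (2m+1)^{2\kappa}$ windows.

A {\it packing} is a finite family of windows $u_i$ with weights $\lambda_i \geq 0$, such that the windows covering any one position have total weight at most 1. For instance, the pieces of a given height come from a packing with unit weights.

\begin{lemma}
For any diagrams $z,z'$, there is a map $u \mapsto u'$ from windows of $z$ to windows of $z'$ with the following property. If $(u_i,\lambda_i)$ is a packing, then so is $(u_i',\lambda_i)$, and
$$ \sum_i \lambda_i \, d(z[u_i], z'[u_i']) \ \leq \ d(z,z') .$$
\label{lemma:windows}
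\end{lemma}
\begin{proof}
Fix an optimal alignment. Let $\psi(a)$ be the partner of the last paired position of $z$ that is $\leq a$, or 0 if there is none. This function is nondecreasing. Obtain $u'$ by applying $\psi$ to the endpoints of $u$.

A position of $z'$ lies in $(\psi(a-1),\psi(a)]$ for at most one $a$. If there is no such $a$, then no $u'$ covers it. Otherwise, it lies in the $j$th interval of $u'$ exactly when $a$ lies in the $j$th interval of $u$. So packings are sent to packings.

If $a$ is paired, then its partner lies in $(\psi(a-1),\psi(a)]$. Hence a paired item belongs to $z[u]$ if and only if its partner belongs to $z'[u']$, and in that case their segments agree. The alignment therefore restricts to an alignment of $z[u]$ and $z'[u']$. Each term in the original cost involves some item of $z$ or $z'$, and appears in a restriction only if the window on that side covers the item. Those windows have total weight at most 1.
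\end{proof}

The windows $u'$ depend on the alignment, so a query cannot tell which ones correspond to the pieces of its nearest neighbor. But it has only $Q$ windows to consider.

\section{A dictionary for each cell}

Fix a cell containing points $P \subseteq S$, and an integer $K \geq 2$. We would like to divide the cell into children that have at most $|P|/K$ points each.

\subsection{Choosing codewords}

We need a small set of codewords upon which no other candidate is a popular improvement. In voting theory such a set is called a stable committee, and \citet{JMW20} show that the logarithm below can be removed. The weaker statement has a short proof. We write $d(f,D)$ for the distance from $f$ to the closest member of $D$, which is infinite if $D$ is empty.

\begin{lemma}
Let $V$ be a finite multiset of fragments, $C$ a nonempty finite set of fragments, and $t$ a positive integer. There is a subset $D \subseteq C$ of size at most $4t(1+\log_2 |C|)$ such that for every $c \in C$, at most $|V|/t$ members $f \in V$ have $d(f,c) < d(f,D)$. Given the distances, it can be found in expected time $|V|\, \poly(|C|,t)$.
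\label{lemma:committee}
\end{lemma}
\begin{proof}
Start with $D$ empty, and let $B$ be the set of candidates that violate the condition. Enlarging $D$ can only shrink $B$. Add to $D$ a sample of $4t$ independent uniform draws from $B$, and let $c$ be one further draw. By symmetry, any given $f$ is strictly closer to $c$ than to the whole sample with probability at most $1/(4t+1)$. By Markov's inequality, $c$ remains a violator with probability at most $1/4$. Thus, with probability at least $1/2$, the sample removes at least half of $B$; if it does not, discard it and draw again. After at most $1 + \log_2 |C|$ successful rounds, $B$ is empty.
\end{proof}

\subsection{The construction}

We define candidates $C_j$ and codewords $D_j \subseteq C_j$ for levels $j = 0, \ldots, L-1$.
\begin{itemize}
\item $C_0$ consists of all fragments with at most one item.
\item For $j \geq 1$, $C_j$ consists of all $\tau(f,g)$ with $f,g \in D_0 \cup \cdots \cup D_{j-1}$.
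\item $D_j$ is obtained by applying Lemma~\ref{lemma:committee} to $C_j$, with $t = QK$ and with $V$ containing $x[u]$ for every $x \in P$ and every window $u$ of $x$. We then add the empty fragment, which is a candidate at all levels.
\end{itemize}
If the earlier levels have at most $J$ codewords each, then $|C_j| = O(\sigma + L^2J^2)$ and $|D_j| = O(QK \log (\sigma L J))$. By induction, every level has $O(QK \log (QK\sigma))$ codewords.

A {\it name} is either a candidate, together with its level, or a special symbol $\star$. There is an integer $\Lambda = \poly(m,\sigma)$, which we take to be at least $8LQ$, such that the number of names is at most
$$ N \ = \ \Lambda K^4 .$$
We add dummy names to make the count exactly $N$. A candidate above level 0 is stored as a pattern and two pointers, and its distances to all the $z[u]$ are found by dynamic programming (Lemma~\ref{lemma:dp}).

Assume that $|P| \geq 2N^2$, and set $s = \lfloor |P|/N^2 \rfloor$. For each codeword $c$, let $\rho_c$ be the distance from $c$ to its $s$th closest point of $P$, and record a closest point as the {\it representative} of $c$. The {\it gain} of a candidate $c \in C_j$ on a fragment $f$, and the gain of $\star$ on a diagram $z$, are
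$$ G_c(f) \ = \ \left( d(f,D_j) - d(f,c) \right)_+ , \qquad
G_\star(z) \ = \ \max_{\mbox{\scriptsize codewords $c$}} \left( \rho_c - d(z,c) \right)_+ ,$$
where $a_+ = \max(a,0)$. The first is 2-Lipschitz and the second is 1-Lipschitz. We say that $z$ {\it likes} $c$ if $G_c(z[u]) > 0$ for some window $u$, and that it likes $\star$ if $G_\star(z) > 0$. Dummy names are never liked.

\subsection{Gains are rare but large}

For a piece $f$ of height $j$, let $\delta(f) = d(f,D_j) - d(f,C_j)$. This is the largest gain on $f$ of a candidate in $C_j$. The {\it total gain} of a data point is
$$ A(x) \ = \ G_\star(x) + \sum_{\mbox{\scriptsize pieces $f$ of $x$}} \delta(f) .$$

\begin{thm}
The dictionary of a cell with $|P| \geq 2N^2$ points has two properties.
\begin{enumerate}
\item[(a)] Each name is liked by at most $|P|/K$ points of $P$.
\item[(b)] For each $x \in P$, at least $s$ points of $P$, one of them a representative, lie within distance $2A(x)$ of $x$. In particular, $A(x) > 0$.
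\end{enumerate}
\label{thm:dictionary}
\end{thm}
\begin{proof}
For candidates, (a) is Lemma~\ref{lemma:committee}, because $|V| \leq Q|P|$. As for $\star$, there are at most $N$ codewords $c$, and fewer than $s$ points lie strictly within $\rho_c$ of each. This accounts for at most $Ns \leq |P|/K$ points.

For (b), write $T(f) = d(f,D_j)$ for a piece $f$ of height $j$. If $j = 0$ then $f$ is itself a candidate, and $T(f) = \delta(f)$. Otherwise $f = \tau(f_1,f_2)$ for its children $f_1,f_2$. Joining their closest codewords by $\tau$ gives a member of $C_j$, and so Lemma~\ref{lemma:join} implies
$$ T(f) \ = \ \delta(f) + d(f,C_j) \ \leq \ \delta(f) + T(f_1) + T(f_2) .$$
Unwinding this recurrence from $f = x$, we find a codeword $c$ with $d(x,c) \leq \sum_f \delta(f)$. Therefore
$$ A(x) \ \geq \ (\rho_c - d(x,c))_+ + d(x,c) \ = \ \max(\rho_c, d(x,c)) .$$
The $s$ points closest to $c$ are within $\rho_c + d(x,c) \leq 2A(x)$ of $x$. Since $s \geq 2$ and the points are distinct, $A(x)$ is positive.
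\end{proof}

The coefficients of $T(f_1)$ and $T(f_2)$ in the recurrence are exactly 1. Any larger constant would compound, over $L$ levels, into a power of $m$.

Part (b) ties the total gain to the potential function.

\begin{cor}
Pick any query $q$, let $x = x_{(1)}$ and $r = d(q,x)$, and suppose $x \in P$. Then some representative is within $r + 2A(x)$ of $q$, and for any integer $2 \leq k \leq |P|/N^2$,
$$ \min\left(1, \frac{r}{A(x)}\right) \ \leq \ 6\, \Phi_k .$$
\label{cor:phi}
\end{cor}
\begin{proof}
The first claim is the triangle inequality. Likewise $d(q,x_{(k)}) \leq r + 2A(x)$, whence
$$ \Phi_k \ \geq \ \frac{k-1}{k} \cdot \frac{r}{r+2A(x)} \ \geq \ \frac{1}{2} \cdot \frac{1}{3} \min\left(1, \frac{r}{A(x)}\right) ,$$
as required.
\end{proof}

\section{Randomized partition trees}

The two trees share a skeleton. Fix an integer $2 \leq k \leq n$, and make a cell a leaf if it has fewer than $n_o = kN^2$ points. Any other cell gets a dictionary and one child per name. Each of its points goes to the child of a name that it likes, using fresh randomness at every cell. A query returns the closest point among the contents of the leaves it reaches and the representatives of the internal nodes it visits.

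By Theorem~\ref{thm:dictionary}(a), cells shrink by a factor of at least $K$ at each step, so a path has at most $\log_K n$ internal nodes. Cells with sizes in $[2^i n_o, 2^{i+1} n_o)$ are disjoint, so there are at most $2n/n_o$ internal nodes in all. Each will need $O(N)$ words. The size of either tree is thus $O(n)$.

\subsection{Virtual spill trees}

Our first split uses a random radius and a random order, a device due to \citet{CKR05}. The lists on the query side resemble the least-element lists of \citet{C97}. Fix an integer $b \geq 2$, and put each $C_j$ in a uniformly random order.

A data point $x$ goes to $\star$ with probability $G_\star(x)/A(x)$. The remaining probability is divided among its pieces, with $f$ getting $\delta(f)/A(x)$. If a piece $f$ of height $j$ is chosen, draw a radius $t$ uniformly from $[d(f,C_j), d(f,D_j))$, and send $x$ to the earliest candidate of $C_j$ within distance $t$ of $f$. Notice that $x$ likes this candidate.

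A query $q$ always goes to $\star$. In addition, for each level $j$ and window $u$, it sorts $C_j$ by distance from $q[u]$, breaking ties in a fixed way. It goes to $c$ if, among the candidates sorted ahead of $c$, fewer than $b$ are earlier than $c$ in the random order. The $i$th candidate in the sorted list passes this test with probability $\min(1,b/i)$. So the expected number of children visited is at most
\begin{equation}
1 + LQb(1 + \ln N) .
\label{eq:branching}
\end{equation}

\begin{lemma}
Fix a cell and its dictionary. For any $x \in P$ and any query $q$,
$$ \pr(\mbox{$q$ is not sent to the child containing $x$}) \ \leq \ \frac{4L \ln N}{\ln b} \cdot \frac{d(q,x)}{A(x)} .$$
\label{lemma:spill}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:windows} to the pieces of each height. This associates with every piece $f$ of $x$ a fragment $f' = q[u']$, in such a way that the distances $e_f = d(f,f')$ sum to at most $L\, d(q,x)$.

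Suppose $x$ chooses piece $f$, of height $j$, and radius $t$. Let $B(t)$ be the set of candidates in $C_j$ within distance $t$ of $f$, and let $h(t) = \ln |B(t)|$. The chosen candidate $c$ is within $t + e_f$ of $f'$, so everything sorted ahead of $c$ in the list for $f'$ belongs to $B(t+2e_f)$. If the query misses $c$, then at least $b$ members of $B(t+2e_f)$ come earlier than all of $B(t)$ in the random order. This has probability at most $(1-e^{-g})^b$, where $g = h(t+2e_f) - h(t)$. By Lemma~\ref{lemma:inequality}, that is at most $2g/\ln b$.

Now average over $t$. With $a = d(f,C_j)$ and $\delta = \delta(f)$, we have $0 \leq h \leq \ln N$ on $[a,\infty)$, and
$$ \int_a^{a+\delta} \left( h(t+2e_f) - h(t) \right) \mathrm{d}t
\ = \ \int_{a+\delta}^{a+\delta+2e_f} h(t)\, \mathrm{d}t - \int_a^{a+2e_f} h(t)\, \mathrm{d}t
\ \leq \ 2e_f \ln N .$$
Given $f$, the chance of a miss is therefore at most $4 e_f \ln N/(\delta(f) \ln b)$. Multiply by $\delta(f)/A(x)$ and sum over the pieces.
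\end{proof}

\begin{thm}
Suppose the data have bounded width, and data and queries have at most $m$ items. For any $0 < \epsilon < 1$ and $2 \leq k \leq n$, there is a virtual spill tree of size $O(n)$, built in expected time $O_\epsilon(n^{1+\epsilon})\, \poly(m,\sigma)$, such that for any fixed query:
\begin{enumerate}
\item[(a)] The expected query time is $O_\epsilon(k n^\epsilon)\, (m\sigma)^{O(1/\epsilon)}$.
\item[(b)] The probability of not returning a nearest neighbor is $O(\epsilon^{-2} \log m) \cdot \Phi_k$.
\item[(c)] With probability at least $0.9$, the answer is an $O(\epsilon^{-2} \log m)$-approximate nearest neighbor.
\end{enumerate}
\label{thm:spill}
\end{thm}
\begin{proof}
Let $\alpha$ be a small constant multiple of $\epsilon$, and take $K = \max(\Lambda, \lceil n^\alpha \rceil)$ and $b = \lceil K^\alpha \rceil$. Then $N \leq K^5$, and a path has at most $\ell = \lfloor \log_K n \rfloor \leq 1/\alpha$ internal nodes. Each level of the tree is built in expected time $n K^{O(1)}$.

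Whatever happens higher up, a visited node passes the query to at most $\Lambda b \ln K$ children in expectation, by (\ref{eq:branching}). The expected number of nodes visited is thus at most
$$ 2 (\Lambda b \ln K)^\ell \ \leq \ 2 (2 \Lambda \ln K)^{1/\alpha}\, n^\alpha .$$
Each takes time $kK^{O(1)}$. Since $(\ln K)^{1/\alpha} = O_\epsilon(K)$ and $K \leq 2\Lambda n^\alpha$, the stated running times follow once $\alpha/\epsilon$ is small enough.

Let $x = x_{(1)}$ and $r = d(q,x)$, and follow the path of $x$. By Lemma~\ref{lemma:spill}, the conditional probability that the query is lost at any given node is at most $(20L/\alpha) \min(1, r/A(x))$. Corollary~\ref{cor:phi} and a union bound give a failure probability of at most $120 L \Phi_k/\alpha^2$, which is (b).

For (c), follow the path only until it reaches a leaf or a node at which $A(x) < 200 L r/\alpha^2$. Each earlier node loses the query with probability at most $\alpha/10$, so the query gets this far with probability at least $0.9$. It then finds either $x$ or a representative within distance $(1 + 400L/\alpha^2)\, r$.
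\end{proof}

\subsection{Hash trees}

We now give a split that sends every object to just one child, and treats data and queries alike. The rule makes no reference to the parse of the object being routed.

A {\it profile} of a diagram $z$ is a vector $w \in \R^N$, indexed by names, that can be obtained as follows. For each level $j$, choose a packing $(u_i,\lambda_i)$ of $z$ and candidates $c_i \in C_j$, and set
$$ w_c \ = \ \sum_{i:\, c_i = c} \lambda_i \, G_c(z[u_i]) \qquad \mbox{for $c \in C_j$.} $$
Set $w_\star = G_\star(z)$, and put zero on the dummy names. A window that covers no position has no gain, because the empty fragment is a codeword. Hence the set $W(z)$ of profiles is a bounded polytope, described by a linear program with at most $QN$ variables.

We need two facts about profiles. First, by using its pieces and their closest candidates, we see that
\begin{equation}
\mbox{each $x \in P$ has a profile with $\|w\|_1 = A(x)$.}
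\label{eq:large}
\end{equation}
Second, by moving the packings with Lemma~\ref{lemma:windows} and keeping the same candidates, we see that
\begin{equation}
\mbox{for each $w \in W(z)$ there is $w' \in W(z')$ with $\|w-w'\|_1 \leq (2L+1)\, d(z,z')$.}
\label{eq:stable}
\end{equation}

So nearby objects have nearby sets of profiles. To extract from each set a single distribution, in a stable way, we use a logarithmic loss, in the spirit of the entropy map of \citet{OS94}. Let $M$ be the set of probability distributions $\mu$ on names that have $\mu_c \geq N^{-2}$ for all $c$. Define
$$ F_z(\mu) \ = \ \max_{w \in W(z)} \sum_c w_c \ln \frac{N}{\mu_c} \qquad \mbox{for $\mu \in M$.} $$
The logarithms here lie between $\ln N$ and $3 \ln N$. Let $\mu^z$ minimize $F_z$ to within a factor of $1+\xi$, where $\xi = 1/(108\, n^4 \ln N)$. The function $F_z$ is convex, its values and subgradients come from a linear program, and its Lipschitz constant is at most $N^2$ times its minimum. The ellipsoid method therefore finds $\mu^z$ in time $\poly(N, \log n)$ \citep{GLS88}.

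If $z$ likes at least one name, as every $x \in P$ does, we arrange that $\mu^z_c = N^{-2}$ for all the names it does not like. Those coordinates of $w$ are always zero, so moving their excess mass to a liked name cannot increase $F_z$.

\begin{lemma}
Pick any $x \in P$ and any query $q$, and let $Z = \sum_c \sqrt{\mu^x_c \mu^q_c}$. Then
$$ \ln \frac{1}{Z} \ \leq \ 27 L \ln N \cdot \frac{d(q,x)}{A(x)} + \frac{1}{36\, n^4} .$$
\label{lemma:affinity}
\end{lemma}
\begin{proof}
Let $v$ be the minimum of $F_x$. By (\ref{eq:large}), $v \geq A(x) \ln N$. By (\ref{eq:stable}), the functions $F_x$ and $F_q$ differ by at most $\Gamma = 3(2L+1)\, d(q,x) \ln N$ everywhere. Consequently,
$$ F_x(\mu^x) \ \leq \ (1+\xi) v \qquad \mbox{and} \qquad F_x(\mu^q) \ \leq \ (1+\xi)(v + \Gamma) + \Gamma .$$
Consider the normalized geometric mean $\nu_c = \sqrt{\mu^x_c \mu^q_c}/Z$, which belongs to $M$ since $Z \leq 1$. Let $w$ be a profile that attains $F_x(\nu)$. Then $v \leq F_x(\nu) \leq 3 \|w\|_1 \ln N$, and so
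\begin{eqnarray*}
v \ \leq \ F_x(\nu)
& = & \frac{1}{2} \sum_c w_c \ln \frac{N}{\mu^x_c} + \frac{1}{2} \sum_c w_c \ln \frac{N}{\mu^q_c} - \|w\|_1 \ln \frac{1}{Z} \\
& \leq & (1+\xi) v + \left(1 + \frac{\xi}{2}\right) \Gamma - \frac{v}{3 \ln N} \ln \frac{1}{Z} .
\end{eqnarray*}
Rearranging gives $\ln (1/Z) \leq 3 \xi \ln N + 3(1+\xi/2)\Gamma/A(x)$. To finish, use $(1+\xi/2)(2L+1) \leq 3L$.
\end{proof}

The split itself is correlated sampling \citep{B97,KT02}. Remove the floor from $\mu^z$ to get the distribution
$$ \pi^z_c \ = \ \frac{\mu^z_c - N^{-2}}{1 - 1/N} .$$
The cell stores an independent standard exponential variable $E_c$ for each name, and sends $z$ to the name that minimizes $E_c/\pi^z_c$. For a data point, this is always a name that it likes.

\begin{lemma}
Fix a cell and its dictionary. Pick any $x \in P$ and any query $q$, and let $\theta = L\, d(q,x)/A(x)$. The probability that $q$ and $x$ go to the same child is at least
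$$ \max \left( 1 - 32 \sqrt{\theta \ln N} - \frac{1}{n^2} , \ \ \frac{N^{-54\theta}}{8} - \frac{1}{2N} \right) .$$
\label{lemma:hash}
\end{lemma}
\begin{proof}
Let $\beta = \sum_c \min(\pi^x_c,\pi^q_c)$. If $c$ is in the support of both distributions, then both objects choose it when $E_{c'} > E_c \max(\pi^x_{c'}/\pi^x_c, \pi^q_{c'}/\pi^q_c)$ for all $c' \neq c$. This event has probability
$$ \left( \sum_{c'} \max\left( \frac{\pi^x_{c'}}{\pi^x_c}, \frac{\pi^q_{c'}}{\pi^q_c} \right) \right)^{-1}
\ \geq \ \frac{\min(\pi^x_c,\pi^q_c)}{\sum_{c'} \max(\pi^x_{c'},\pi^q_{c'})} .$$
Summing over $c$, the objects stay together with probability at least $\beta/(2-\beta) \geq \max(1 - 2(1-\beta), \beta/2)$.

Let $\Delta$ be the total variation distance between $\mu^x$ and $\mu^q$, so that $\beta = (1 - \Delta - 1/N)/(1-1/N)$. By Cauchy--Schwarz, $Z^2 \leq (1-\Delta)(1+\Delta)$. It follows that
$$ 2(1-\beta) \ \leq \ 4\Delta \ \leq \ 4\sqrt{1-Z^2} \ \leq \ 6 \sqrt{\ln (1/Z)}
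\qquad \mbox{and} \qquad
\beta \ \geq \ \frac{Z^2}{2} - \frac{1}{N} .$$
Both bounds now come from Lemma~\ref{lemma:affinity}, which in particular gives $Z^2 \geq N^{-54\theta}/2$.
\end{proof}

The first of these two bounds governs exact search in a single tree.

\begin{thm}
Suppose the data have bounded width, and data and queries have at most $m$ items. For any $2 \leq k \leq n$, the hash tree with $K = 2$ has size $O(n)$, expected construction time $n\, \poly(m,\sigma,\log n)$, and query time $k\, \poly(m,\sigma,\log n)$. For any fixed query, the probability that it does not return a nearest neighbor is at most
$$ \frac{1}{n} \ + \ O(\log (m\sigma)) \sum_{i \geq 0:\ 2^i k \leq n} \sqrt{\Phi_{2^i k}} .$$
\label{thm:hash}
\end{thm}
\begin{proof}
Here $N = \poly(m,\sigma)$ and the depth is at most $\log_2 n$, which gives the running times. Consider a cell that contains the query and $x_{(1)}$, and whose size is in $[2^i n_o, 2^{i+1} n_o)$. Corollary~\ref{cor:phi} applies with $2^i k$ in place of $k$. By Lemma~\ref{lemma:hash}, the two are separated with probability at most $32 \sqrt{6 L \Phi_{2^i k} \ln N} + n^{-2}$. Each value of $i$ occurs at most once along a path, and a union bound completes the proof.
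\end{proof}

The second bound still says something when separation is likely. Repeating the tree, as in locality-sensitive hashing \citep{IM98}, then gives our main result.

\begin{thm}
Suppose the data have bounded width, and data and queries have at most $m$ items. For any $0 < \epsilon < 1$, there is a forest of hash trees of size $O(n^{1+\epsilon})$ that, for any fixed query, returns an $O(\epsilon^{-1} \log m)$-approximate nearest neighbor with probability at least $0.9$. Its query time is $O_\epsilon(n^\epsilon)\, \poly(m,\sigma,\log n)$ and its expected construction time is $O_\epsilon(n^{1+\epsilon})\, \poly(m,\sigma,\log n)$, where the polynomials do not depend on $\epsilon$.
\label{thm:forest}
\end{thm}
\begin{proof}
Build $\lceil 3n^\epsilon \rceil$ independent hash trees with $k = 2$ and $K = \max(\Lambda, \lceil 2^{8/\epsilon} \rceil)$, and return the best of their answers. The resource bounds follow from $N \leq K^5$.

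Let $x = x_{(1)}$ and $r = d(q,x)$. Say that a tree succeeds if it finds a point within distance $(1 + 1080L/\epsilon)\, r$ of $q$. We claim that once $q$ and $x$ are together in a cell $P$, the probability of success is at least $|P|^{-\epsilon}$. This is clear at a leaf. At an internal node, condition on the dictionary. If $A(x) < 540 L r/\epsilon$, then a representative is close enough, by Corollary~\ref{cor:phi}. Otherwise $\theta \leq \epsilon/540$ in Lemma~\ref{lemma:hash}, and $q$ and $x$ stay together with probability at least
$$ \frac{K^{-\epsilon/2}}{8} - \frac{1}{2N} \ \geq \ \frac{K^{-\epsilon/2}}{16} \ \geq \ K^{-\epsilon} .$$
Their common child has at most $|P|/K$ points, so the claim follows by induction.

Each tree thus succeeds with probability at least $n^{-\epsilon}$, and all of them fail with probability at most $e^{-3} < 0.1$.
\end{proof}

\subsection{Is a small alphabet necessary?}

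With unit costs, it is not. We need only assume that a label fits in a machine word.

\begin{cor}
If $\gamma(a,b) = 1$ for all $a \neq b$, then Theorems~\ref{thm:spill}, \ref{thm:hash} and \ref{thm:forest} hold with $\sigma$ removed from all the bounds.
\end{cor}
\begin{proof}
In a cell $P$, call a label {\it common} if it occurs in more than $|P|/(4mK^2)$ points. There are at most $4m^2K^2$ of these. Send all other labels to $4m^2K^2$ bins by a universal hash function. Let $n_a$ be the number of points containing label $a$, and let the load of a bin be the sum of $n_a$ over its labels. The expected sum of squared loads is at most
$$ \sum_{\mbox{\scriptsize $a$ not common}} n_a^2 \ + \ \frac{(m|P|)^2}{4m^2K^2} \ \leq \ \frac{|P|^2}{2K^2} .$$
So after a constant expected number of attempts, every load is at most $|P|/K$.

For the purpose of splitting this cell, replace each label that is not common by its bin, in data and queries alike. No distance increases. Form $C_0$ using the common labels, the bins, and one new label that occurs nowhere. Let $D_0$ consist of the members of $C_0$ that carry no bin, and define the higher levels as before. There are still at most $\poly(m) K^4$ names.

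A fragment that does not contain a given bin is no closer to a candidate carrying that bin than to the codeword of the same shape carrying the new label. Hence Theorem~\ref{thm:dictionary}(a) holds at level 0 too. Moreover, no codeword at any level carries a bin, so distances to codewords are unaffected by the replacement. Hence Theorem~\ref{thm:dictionary}(b) holds for the original distances. Lemmas~\ref{lemma:spill} and \ref{lemma:hash} remain valid because $d(q,x)$ has not increased, and the rest is unchanged.
\end{proof}

\begin{thebibliography}{}

\bibitem[Akutsu, 2006]{A06}
Akutsu, T. (2006).
\newblock A relation between edit distance for ordered trees and edit distance for {E}uler strings.
\newblock {\em Information Processing Letters}, 100(3).

\bibitem[Akutsu et~al., 2010]{AFT10}
Akutsu, T., Fukagawa, D., and Takasu, A. (2010).
\newblock Approximating tree edit distance through string edit distance.
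\newblock {\em Algorithmica}, 57(2).

\bibitem[Andoni and Nosatzki, 2025]{AN25}
Andoni, A. and Nosatzki, N.~S. (2025).
\newblock Embeddings into similarity measures for nearest neighbor search.
\newblock In {\em IEEE Symposium on Foundations of Computer Science}.

\bibitem[Brent, 1974]{B74}
Brent, R. (1974).
\newblock The parallel evaluation of general arithmetic expressions.
\newblock {\em Journal of the ACM}, 21(2).

\bibitem[Broder, 1997]{B97}
Broder, A. (1997).
\newblock On the resemblance and containment of documents.
\newblock In {\em Compression and Complexity of Sequences}.

\bibitem[Calinescu et~al., 2005]{CKR05}
Calinescu, G., Karloff, H., and Rabani, Y. (2005).
\newblock Approximation algorithms for the 0-extension problem.
\newblock {\em SIAM Journal on Computing}, 34(2).

\bibitem[Cohen, 1997]{C97}
Cohen, E. (1997).
\newblock Size-estimation framework with applications to transitive closure and reachability.
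\newblock {\em Journal of Computer and System Sciences}, 55(3).

\bibitem[Dasgupta and Sinha, 2013]{DS13}
Dasgupta, S. and Sinha, K. (2013).
\newblock Randomized partition trees for exact nearest neighbor search.
\newblock In {\em Conference on Learning Theory}. arXiv:1302.1948.

\bibitem[Garofalakis and Kumar, 2005]{GK05}
Garofalakis, M. and Kumar, A. (2005).
\newblock {XML} stream processing using tree-edit distance embeddings.
\newblock {\em ACM Transactions on Database Systems}, 30(1).

\bibitem[Gr{\"o}tschel et~al., 1988]{GLS88}
Gr{\"o}tschel, M., Lov{\'a}sz, L., and Schrijver, A. (1988).
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer.

\bibitem[Hu et~al., 2026]{HKNS26}
Hu, B., Kociumaka, T., Nogler, J., and Saha, B. (2026).
\newblock Tree edit distance: near-linear-time approximate, sublinear, and dynamic.
\newblock arXiv:2610.22250.

\bibitem[Indyk and Motwani, 1998]{IM98}
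Indyk, P. and Motwani, R. (1998).
\newblock Approximate nearest neighbors: towards removing the curse of dimensionality.
\newblock In {\em ACM Symposium on Theory of Computing}.

\bibitem[Jiang et~al., 2020]{JMW20}
Jiang, Z., Munagala, K., and Wang, K. (2020).
\newblock Approximately stable committee selection.
\newblock In {\em ACM Symposium on Theory of Computing}.

\bibitem[Kleinberg and Tardos, 2002]{KT02}
Kleinberg, J. and Tardos, {\'E}. (2002).
\newblock Approximation algorithms for classification problems with pairwise relationships: metric labeling and {M}arkov random fields.
\newblock {\em Journal of the ACM}, 49(5).

\bibitem[M{\"o}hl et~al., 2010]{MWB10}
M{\"o}hl, M., Will, S., and Backofen, R. (2010).
\newblock Lifting prediction to alignment of {RNA} pseudoknots.
\newblock {\em Journal of Computational Biology}, 17(3).

\bibitem[Odell and Schlumprecht, 1994]{OS94}
Odell, E. and Schlumprecht, T. (1994).
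\newblock The distortion problem.
\newblock {\em Acta Mathematica}, 173.

\bibitem[OpenAI, 2026]{O26}
OpenAI (2026).
\newblock Tree constructions for the $\ell_1$ distortion of binary edit distance.
\newblock Preprint, \texttt{github.com/openai/math}.

\bibitem[Ostrovsky and Rabani, 2007]{OR07}
Ostrovsky, R. and Rabani, Y. (2007).
\newblock Low distortion embeddings for edit distance.
\newblock {\em Journal of the ACM}, 54(5).

\bibitem[Tai, 1979]{T79}
Tai, K.-C. (1979).
\newblock The tree-to-tree correction problem.
\newblock {\em Journal of the ACM}, 26(3).

\bibitem[Yang et~al., 2005]{YKT05}
Yang, R., Kalnis, P., and Tung, A. (2005).
\newblock Similarity evaluation on tree-structured data.
\newblock In {\em ACM SIGMOD International Conference on Management of Data}.

\bibitem[Zhang and Shasha, 1989]{ZS89}
Zhang, K. and Shasha, D. (1989).
\newblock Simple fast algorithms for the editing distance between trees and related problems.
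\newblock {\em SIAM Journal on Computing}, 18(6).

\end{thebibliography}

\appendix

\section{Technical lemmas}

The first lemma is the familiar balancing of expressions \citep{B74}, adapted to parses.

\begin{lemma}
A parse of width at most $\omega$, on at most $m$ items, can be converted in polynomial time into a parse of width at most $2\omega$ and height $O(\log m)$.
\label{lemma:balance}
\end{lemma}
\begin{proof}
We use only sets $X$ of the original parse, and differences $X \setminus Y$ in which $Y$ is a proper descendant of $X$. Each of these occupies at most $2\omega$ runs.

To split an original set $X$ with $t \geq 2$ items, keep descending to the larger child until reaching a set $Y$ with at most $2t/3$ items. Then $|Y| > t/3$, and we split $X$ into $Y$ and $X \setminus Y$.

A difference $X \setminus Y$ with $t$ items is the union of the original sets $H_1, \ldots, H_p$ that hang off the path from $X$ to $Y$, and any union of consecutive $H_i$ is again a difference. Choose $i$ so that the sets before $H_i$ have at most $t/2$ items in total, as do the sets after it. At most two splits separate these three groups. Then split $H_i$ as above, unless it is a singleton.

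In either case, after three levels every set that is not a singleton has at most $2t/3$ items.
\end{proof}

\begin{lemma}
Suppose we have a list of fragments, each of which either has at most one item or is specified as $\tau(f,g)$ for earlier entries $f,g$. For a diagram $z$ with at most $m$ items, the distances from all entries to all the $z[u]$ can be computed in time $\poly(m)$ per entry. In particular, the distance from a data point to a query takes time $\poly(m)$.
\label{lemma:dp}
\end{lemma}
\begin{proof}
For an entry with at most one item, try every alignment. For an entry $\tau(f,g)$ and a window $u$, consider all ways of cutting the $j$th interval of $u$ into consecutive subintervals, one for each segment in the $j$th group of $\tau$; an interval whose group is empty is dropped. The subintervals assigned to $f$ and to $g$ form windows $u_1$ and $u_2$. We claim that $d(\tau(f,g), z[u])$ is the minimum, over these $\poly(m)$ choices, of
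$$ d(f, z[u_1]) + d(g, z[u_2]) + (\mbox{cost of leaving the other items of $z[u]$ unpaired}) .$$
Each such expression is the cost of an alignment. Conversely, an optimal alignment is increasing on positions, so the cuts can be placed in such a way that the partners of each segment's positions lie in its subinterval. The alignment then breaks into the three parts shown.
\end{proof}

\begin{lemma}
For any $g \geq 0$ and $b \geq 2$, we have $(1-e^{-g})^b \leq 2g/\ln b$.
\label{lemma:inequality}
\end{lemma}
\begin{proof}
If $g \geq (\ln b)/2$, the right-hand side is at least 1. Otherwise $e^{-g} > 1/\sqrt{b}$, and since $(b-1)/\sqrt{b} \geq \ln b$,
$$ (1-e^{-g})^b \ \leq \ g \left(1 - \frac{1}{\sqrt{b}}\right)^{b-1} \ \leq \ g\, e^{-(b-1)/\sqrt{b}} \ \leq \ \frac{g}{b} ,$$
which is at most $2g/\ln b$.
\end{proof}

\end{document}
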